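# When Does Cribbing Help a Rate-Limited Helper?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rate-limited helper causally describes the state of a finite-alphabet memoryless channel to the encoder. We ask when it pays for the helper to crib the past channel inputs. Suppose that the state and the output have no common part under any strategy, as is the case when all transition probabilities are positive. Then cribbing increases capacity if and only if knowing the message would, and this happens if and only if no symbol-by-symbol helper attains the message-cognizant capacity. The last condition is single-letter, although no formula is known for the capacity without cribbing. On other channels each equivalence can fail. On every finite-alphabet channel, the message-cognizant capacity is at most twice the cribbing capacity, and with $k$-ary help it is at most $2-1/k$ times the cribbing capacity plus $\log(ek)$. Both factors are optimal.

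## I. Introduction

A causal helper watches the states of a channel as they occur and, just before each channel use, hands the encoder a symbol from a finite set $\mathcal T$. If $\mathcal T$ is large enough to identify the state, the capacity is the one found by Shannon [1]. Otherwise the helper must choose what to describe, and the best choice may depend on what the encoder is about to send.

Lapidoth and Wang [2] compared three such helpers. A *symbol-by-symbol* helper sees only the present state, a *message-oblivious* helper also sees the past states, and a *message-cognizant* helper knows the message as well. We denote the corresponding capacities by $C_{\rm s}$, $C_{\rm o}$, and $C_{\rm m}$. They computed $C_{\rm s}$ and $C_{\rm m}$ and showed that $C_{\rm o}$ can differ from either. No general formula for $C_{\rm o}$ is known.

Lapidoth and Steinberg [3], adapting a notion of Willems and van der Meulen [4], introduced the *cribbing* helper, which sees the past channel inputs instead of the message. They computed its capacity $C_{\rm c}$, which satisfies

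$$C_{\rm s}\le C_{\rm o}\le C_{\rm c}\le C_{\rm m}. \tag{1}$$

They also showed that the last two inequalities are strict for one channel, whose $C_{\rm o}$ had been found in [2]. That example suggests three questions:

1. Does cribbing help on every channel on which knowing the message helps?
2. Can one tell whether cribbing helps without knowing $C_{\rm o}$?
3. How far can the cribbing helper fall behind the message-cognizant one?

We answer the first two affirmatively for a class of channels that we call connected. It contains every channel with positive transition probabilities, and hence almost every channel on given alphabets. On this class, cribbing helps exactly when $C_{\rm s}<C_{\rm m}$. The first answer is also affirmative whenever the input cannot be recovered from the state and the output. It is not affirmative in general: we construct a channel with $C_{\rm o}=C_{\rm c}<C_{\rm m}$. For the third question, we find the worst ratio $C_{\rm m}/C_{\rm c}$ over all channels and help rates, and also its high-capacity limit for each help rate.

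The main tool is a converse for the message-oblivious helper. On a connected channel, it shows that a code can substantially exceed $C_{\rm s}$ only if its outputs depend on the past states in a way that cannot be predicted from the message and the past outputs. The rate spent on this dependence is rate that a cribbing helper can partly reclaim for the message.

The converse compares the true output with a resampled one. Comparisons of this kind are known for the relay channel, from Zhang [5] to the auxiliary receivers of Gohari and Nair [6] and of El Gamal, Gohari, and Nair [7]. Here the encoder reacts to the helper, so states and outputs do not form independent pairs even given the message. The contraction inequality of Ahlswede and Gács [8] must therefore be applied along an adaptive process.

## II. Problem Statement and Main Results

The channel $W(y|x,s)$ has finite alphabets $\mathcal X,\mathcal S,\mathcal Y$, with $|\mathcal X|\ge2$. The states are IID according to a strictly positive PMF $P_S$, and are independent of the uniformly distributed message $M$. The help alphabet has size $k=|\mathcal T|\ge2$. Logarithms are to base two, and $H_{\rm b}$ is the binary entropy function.

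The encoder sends $X_i=f_i(M,T^i)$, and the decoder observes only $Y^n$. The four helpers in (1) produce, respectively,

$$T_i=h_i(S_i),\quad T_i=h_i(S^i),\quad T_i=h_i(S^i,X^{i-1}),\quad T_i=h_i(S^i,M).$$

Each capacity is the supremum of the rates achievable with vanishing average error probability.

A *strategy* is a pair $g=(\phi,f)$ consisting of a quantizer $\phi\colon\mathcal S\to\mathcal T$ and a map $f\colon\mathcal T\to\mathcal X$. Write

$$x_g(s)=f(\phi(s)),\qquad W_g(y)=\sum_sP_S(s)W(y|x_g(s),s).$$

Given a PMF $P$ on strategies, draw $G=(\Phi,F)\sim P$ independently of $S$, set $T=\Phi(S)$ and $X=F(T)$, and let $Y$ be the channel output. Define

$$a(P)=I(G;Y),\qquad b(P)=H(X|\Phi,T)=H(X|\Phi,S).$$

Both functions are nonnegative, continuous, and concave. The known capacity formulas are

$$C_{\rm s}=\max_{P:\ \Phi\text{ constant}}a(P),\qquad C_{\rm m}=\max_Pa(P), \tag{2}$$

$$C_{\rm c}=\max_P\min\{a(P),b(P)\}. \tag{3}$$

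Here (2) is [2, Theorems 1 and 4]. In [3, Theorem 1], $C_{\rm c}$ is given as the maximum of $\min\{I(UV;Y),I(U;X|VT)\}$, where $(U,V)$ is independent of $S$, $T=h(S,V)$, and $X=f(U,V,T)$. Setting $\Phi=h(\cdot,V)$ and $F=f(U,V,\cdot)$ shows that this is at most (3). Setting $V=\Phi$ and $U=G$ gives equality.

Since $a(P)\le I(X;Y|S)$, we have $C_{\rm m}\le\log|\mathcal X|$. We also use two standard facts [9]:

- For every output PMF $Q$, we have $a(P)\le\sum_gP(g)D(W_g\|Q)$.
- A PMF $P$ with output law $Q$ attains $C_{\rm m}$ if and only if $D(W_g\|Q)\le a(P)$ for every $g$.

For a strategy $g$, join states $s$ and $s'$ by an edge if, for some $y$,

$$W(y|x_g(s),s)\,W(y|x_g(s'),s')>0.$$

The channel is *connected* if this graph is connected for every $g$. Equivalently, under no strategy do $S$ and $Y$ have a nontrivial common part in the sense of Gács and Körner [10]. It suffices that some output, such as an erasure, be possible under all input–state pairs.

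By the theorem of Ahlswede and Gács [8], a finite pair $(S,Y)$ with no common part admits a constant $\eta<1$ such that

$$I(Z;Y)\le\eta\,I(Z;S)\quad\text{for every Markov chain }Z-S-Y. \tag{4}$$

There are finitely many strategies, so for a connected channel we can fix one $\eta<1$ that serves them all. By convexity of divergence, $1-\sum_y\min_{x,s}W(y|x,s)$ is a valid choice whenever it is below one. For $\tau,\delta\ge0$, put

$$\omega(\tau)=\tau\log|\mathcal Y|+H_{\rm b}(\min\{\tau,1/2\}),\qquad
\beta(\delta)=\frac{2\delta}{1-\eta}+\omega\Big(\sqrt{\tfrac{\delta}{1-\eta}}\Big).$$

The function $\beta$ is continuous and increasing, and $\beta(0)=0$.

**Theorem 1.** *For a connected channel, the following are equivalent:*

1. *$C_{\rm c}>C_{\rm o}$, i.e., cribbing increases capacity;*
2. *$C_{\rm m}>C_{\rm o}$, i.e., revealing the message to the helper increases capacity;*
3. *$C_{\rm m}>C_{\rm s}$.*

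*Moreover, for such a channel,*

$$C_{\rm o}\le C_{\rm s}+\beta(C_{\rm m}-C_{\rm o}). \tag{5}$$

To apply the theorem, find a best symbol-by-symbol scheme and its output law $Q$. Cribbing helps if and only if $D(W_g\|Q)>C_{\rm s}$ for some strategy $g$. Inequality (5) also gives the explicit bound $C_{\rm o}\le C_{\rm m}-\Delta$, where $\Delta+\beta(\Delta)=C_{\rm m}-C_{\rm s}$.

Say that the input is *recoverable* if, for every $(s,y)$, at most one $x$ has $W(y|x,s)>0$.

**Theorem 2.** *If the input is not recoverable, then $C_{\rm c}>C_{\rm o}$ if and only if $C_{\rm m}>C_{\rm o}$, whether or not the channel is connected.*

We do not obtain a single-letter criterion for general disconnected channels. Section III shows that each equivalence in Theorem 1 can fail for them. The next result needs neither hypothesis.

**Theorem 3.** *Every channel satisfies*

$$C_{\rm m}\le2C_{\rm c},\qquad C_{\rm m}\le\Big(2-\frac1k\Big)C_{\rm c}+\log(ek). \tag{6}$$

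*For every $k\ge2$ there is a sequence of channels along which $C_{\rm m}\to\infty$ and $C_{\rm m}/C_{\rm c}\to2-1/k$.*

Thus, with one-bit help and large $C_{\rm m}$, cribbing secures essentially two thirds of the message-cognizant capacity, and no larger fraction can be guaranteed. Theorems 1 and 2 are proved in Section IV, and Theorem 3 in Section V.

## III. Examples

### A. Knowing the Message Helps, but Cribbing Does Not

We construct a deterministic channel with

$$C_{\rm s}=C_{\rm o}=C_{\rm c}<C_{\rm m}.$$

It is built on the fact that a matching contains at most one edge of a triangle, the simplest of Edmonds's odd-set constraints [11].

Let $\mathcal T=\mathbb Z_3$ and $\mathcal S=\mathbb Z_3\cup\{*\}$. For a small $\theta>0$, let

$$P_S(0)=\tfrac13+\theta,\qquad P_S(1)=P_S(2)=\tfrac13-\theta,\qquad P_S(*)=\theta.$$

There are eight inputs: $(+,j)$ and $(-,j)$ for $j\in\{1,2,3\}$, and $(0,j)$ for $j\in\{1,2\}$. The outputs are distinct symbols $\mathsf e(t,j)$, $\mathsf v(t,j)$, and $(*,x)$, produced as follows:

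- In state $s\in\mathbb Z_3$, input $(\pm,j)$ produces $\mathsf e(s\pm1,j)$, and input $(0,j)$ produces $\mathsf v(s,j)$.
- In state $*$, input $x$ produces $(*,x)$.

One may picture $\mathsf e(t,j)$ as one of three parallel edges opposite vertex $t$ of a triangle.

Call a strategy *aligned of type $t\in\mathbb Z_3$* if, for some $j$ and $j'$,

$$x_g(t-1)=(+,j),\qquad x_g(t+1)=(-,j),\qquad x_g(t)=(0,j').$$

These three inputs are distinct, so the quantizer is one-to-one on $\mathbb Z_3$. Up to a relabeling of $\mathcal T$, every such quantizer is one of $\phi_0,\phi_1,\phi_2$, where $\phi_r$ is the identity on $\mathbb Z_3$ and $\phi_r(*)=r$.

Under $\phi_0$ the help has PMF $p=(\frac13+2\theta,\frac13-\theta,\frac13-\theta)$. Put $\kappa=\log\frac32$, and define a number $R$ and a PMF $\alpha$ on $\mathbb Z_3$ by

$$2^R=3\sum_t2^{-\kappa p_t},\qquad\alpha_t=3\cdot2^{-\kappa p_t-R}.$$

Note that $\alpha_1=\alpha_2=2^{3\kappa\theta}\alpha_0$. For any PMF $\alpha'$ on $\mathbb Z_3$ and any $s\in\mathbb Z_3$, define the input PMF

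$$q_{\alpha'}\big((\pm,j)\,\big|\,s\big)=\alpha'_{s\pm1}/3,\qquad q_{\alpha'}\big((0,j)\,\big|\,s\big)=\alpha'_s/2.$$

We first show that $C_{\rm s}\ge R$ and $C_{\rm m}>R$. Let $P^*$ choose an aligned strategy with quantizer $\phi_0$, with its type drawn from $\alpha$ and with $(j,j')$ uniform. Let $Q$ be the resulting output law.

Consider an aligned strategy $g=(\phi_r,f)$ of type $t$. At the output produced in a state $s\in\mathbb Z_3$, the ratio $W_g/Q$ equals $1/q_\alpha(f(s)|s)$. At the output produced in state $*$, it equals $1/q_\alpha(f(r)|0)$. Hence

$$D(W_g\|Q)=R+\theta\log\frac{q_\alpha(f(0)|0)}{q_\alpha(f(r)|0)}=R+\theta\ell\sigma_t, \tag{7}$$

where $\ell=\kappa(1-3\theta)>0$ and $\sigma_t=\mathbb 1\{t=0\}-\mathbb 1\{t=r\}$. Taking $r=0$ gives $C_{\rm s}\ge a(P^*)=R$. Taking $r=1$ and $t=0$ gives a divergence above $R$, so $C_{\rm m}>R$.

It remains to show that $C_{\rm c}\le R$. For any input PMFs $q(\cdot|\phi,t)$, define

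$$L(g)=\mathsf E\log\frac1{q(x_g(S)\,|\,\phi,\phi(S))}.$$

Then $b(P)\le\sum_gP(g)L(g)$. Since $3\min\{a,b\}\le2a+b$, it suffices to choose $q$ so that

$$2D(W_g\|Q)+L(g)\le3R\quad\text{for every }g. \tag{8}$$

For quantizers that are not one-to-one on $\mathbb Z_3$, take $q$ uniform. For $\phi_r$, and correspondingly for its relabelings, take $q_{\alpha'}$ with

$$\alpha'_t=\alpha_t2^{u\sigma_t}/\zeta,\qquad u=\theta(2\ell+\kappa),$$

where $\zeta$ is the normalizing constant.

We have $\zeta\le1$. This is clear for $r=0$. For $r\ne0$, the convex function $z\mapsto\alpha_02^z+\alpha_r2^{-z}$ equals $\alpha_0+\alpha_r$ at both $z=0$ and $z=3\kappa\theta$, and $u$ lies between these points.

If $g$ is aligned of type $t$, then

$$L(g)=\log(3/\alpha'_t)-\kappa(p_t-\theta\sigma_t).$$

Together with (7), this makes the left side of (8) equal to $3R+\log\zeta\le3R$.

For the remaining strategies, let $\theta\downarrow0$. Then $3R\to3\log9-\kappa$, and $\lim L(g)\le\log9$. The contribution of state $*$ to the divergence vanishes. At the output of any other state, $W_g/Q$ tends to:

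- $9$, for an $\mathsf e$-output produced by two states;
- $9/2$, for an $\mathsf e$-output produced by one state;
- $6$, for a $\mathsf v$-output.

If $g$ is not aligned, its three limits are either $9,9,9/2$ or all at most $6$. Thus $\lim D(W_g\|Q)\le\log9-\frac13$, and the left side of (8) has limit at most $3\log9-\frac23$. Since $\kappa<\frac23$ and there are finitely many strategies, (8) holds for all sufficiently small $\theta>0$.

### B. Memory Alone Attains the Message-Cognizant Capacity

We next construct a channel with one-bit help for which

$$C_{\rm s}<C_{\rm o}=C_{\rm c}=C_{\rm m}=2.$$

The state $(J,E,K)$ consists of three independent fair bits. The input is $(B,D)\in\{0,1\}\times\mathbb Z_{16}$. The output is $(J,Y')$, where

$$Y'=\begin{cases}B\oplus E,&J=1,\\ D+K\bmod16,&J=0,\ B=E,\\ \text{a uniform element of }\mathbb Z_{16},&J=0,\ B\ne E.\end{cases}$$

Call a strategy *safe* if it ensures $B=E$ whenever $J=0$. Under a safe strategy, the help is a function of $E$ on $\{J=0\}$. There, $D$ is independent of $K$, and so $H(Y'|J=0)\ge1$.

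Under an unsafe strategy, the law of $Y'$ given $J=0$ has a uniform component of weight at least $1/4$. If the weight is larger, the entropy exceeds one by concavity. If it is exactly $1/4$, the remaining component lives on at most three points, and the entropy exceeds one by strict concavity. Therefore

$$a(P)=\tfrac12I(G;Y'|J=0)+\tfrac12I(G;Y'|J=1)\le\tfrac12(3+1)=2,$$

and equality requires that only safe strategies be used. Safe strategies with the same quantizer have the same map from $T$ to $B$, which forces $I(G;Y'|J=1)=0$. Hence $C_{\rm m}\le2$ and $C_{\rm s}<2$.

To achieve rate two, we convey past states to the decoder, an idea used in [2, Example 9]. The encoder always sends $B_i=T_i$, and takes $D^n$ from a codebook. The helper keeps a first-in, first-out queue:

- When $J_i=0$, it sends $T_i=E_i$ and appends $K_i$ to the queue.
- When $J_i=1$, it removes the oldest bit $K'$ and sends $T_i=E_i\oplus K'$, so that $Y_i'=K'$. It uses $K'=0$ if the queue is empty.

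The queue length is a reflected simple random walk, so its final value is $o(n)$ in probability. The decoder therefore recovers $D_i$ at $n/2-o(n)$ positions, which are determined by $J^n$. A codebook with IID uniform entries then achieves every rate below $\frac12\log16=2$.

Both $C_{\rm s}$ and $C_{\rm m}$ are continuous in $W$. By Theorem 1, cribbing thus becomes useful in either of these two examples after any sufficiently small perturbation that makes all transition probabilities positive.

### C. The Factor $2-1/k$ Is Approached

The following is a many-component erasure variant of [2, Example 7]. The state consists of $N$ independent components $S^{(1)},\dots,S^{(N)}$, each uniform on $\mathcal T$. The input is $(A,B)\in\{1,\dots,N\}\times\mathcal T$. The output is $A$ if $B=S^{(A)}$, and an erasure otherwise. A message-cognizant helper can supply $S^{(A)}$, so $C_{\rm m}\ge\log N$.

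Fix $\epsilon>0$. For a pair $(\phi,t)$ with $\pi=\Pr[\phi(S)=t]>0$, call an index $j$ *favored* if some value of $S^{(j)}$ has probability at least $1/k+\epsilon$ given $\phi(S)=t$. Independence of the components gives

$$\sum_jD\big(P_{S^{(j)}|\phi(S)=t}\,\big\|\,P_{S^{(j)}}\big)\le D\big(P_{S|\phi(S)=t}\,\big\|\,P_S\big)=\log\frac1\pi.$$

By Pinsker's inequality, at most $\log(1/\pi)/(2\epsilon^2)$ indices are favored.

Given any $P$, let $\gamma$ be the probability that $A$ is favored for $(\Phi,T)$. Since $X$ and $S$ are conditionally independent given $(\Phi,T)$,

$$a(P)\le H(Y)\le1+\Big(\gamma+\frac{1-\gamma}k+\epsilon\Big)\log N.$$

To bound $b(P)$, describe first $B$, then whether $A$ is favored, and then $A$. Jensen's inequality and $\mathsf E\log(1/\pi)=H(T|\Phi)\le\log k$ give

$$b(P)\le\log k+1+(1-\gamma)\log N+\log\Big(1+\frac{\log k}{2\epsilon^2}\Big).$$

The terms involving $\gamma$ cancel in $ka(P)+(k-1)b(P)$, leaving

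$$(2k-1)\,C_{\rm c}\le k(1+\epsilon)\log N+O_{k,\epsilon}(1).$$

Since $\epsilon$ is arbitrary,

$$\liminf_{N\to\infty}C_{\rm m}/C_{\rm c}\ge2-1/k. \tag{9}$$

## IV. Proofs of Theorems 1 and 2

### A. Message-Oblivious Codes

Fix a blocklength-$n$ code with a message-oblivious helper. At time $i$ it uses the strategy $G_i=(\Phi_i,F_i)$, where

$$\Phi_i=h_i(S^{i-1},\cdot),\qquad F_i=f_i(M,T^{i-1},\cdot).$$

Thus $\Phi_i$ is a function of $S^{i-1}$, and $G_i$ is a function of $(M,S^{i-1})$. Let $\Omega_i=(M,S^{i-1},Y^{i-1})$. Given $\Omega_i$, the state $S_i$ has law $P_S$ and the output $Y_i$ has law $W_{G_i}$.

Let $\bar P$ be the average of the laws of $G_1,\dots,G_n$, and put

$$\rho=\frac1nI(M;Y^n),\qquad\delta=\frac1n\sum_{i=1}^nI(S^{i-1};Y_i|M,Y^{i-1}).$$

Since $H(Y_i|\Omega_i)=H(Y_i|G_i)$, we have

$$n\delta=\sum_i\big[H(Y_i|M,Y^{i-1})-H(Y_i|G_i)\big], \tag{10}$$

and hence

$$n(\rho+\delta)=H(Y^n)-\sum_iH(Y_i|G_i). \tag{11}$$

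Subadditivity of entropy and concavity of $a$ now give

$$\rho+\delta\le a(\bar P). \tag{12}$$

Next define

$$c(P)=I(X;Y|\Phi,S)=b(P)-H(X|\Phi,S,Y).$$

This function is continuous. It is concave because it equals $H(Y|\Phi,S)-H(Y|X,S)$, whose second term is linear in $P$. Since $M$ is independent of $S^n$, and $\Phi_i$ is a function of $S^n$,

$$n\rho\le I(M;Y^n|S^n)\le\sum_i\big[H(Y_i|\Phi_i,S_i)-H(Y_i|X_i,S_i)\big]\le n\,c(\bar P). \tag{13}$$

### B. A Converse for Connected Channels

**Lemma 1.** *On a connected channel, every code with a message-oblivious helper satisfies $\rho\le C_{\rm s}+\beta(\delta)$.*

*Proof.* Given $(M,S^n,Y^n)$, draw $\tilde Y_1,\dots,\tilde Y_n$ independently, with $\tilde Y_i\sim W_{G_i}$. Thus $\tilde Y_i$ is the output that the time-$i$ strategy would produce with a fresh state and fresh noise. Put

$$\Gamma=I(S^n;\tilde Y^n|M).$$

We begin by bounding $\Gamma$. Given $\Omega_i$, the strategy $G_i$ is fixed, $S_i\sim P_S$, and $\tilde Y^n-S_i-Y_i$ is a Markov chain. Therefore

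$$\sum_iI(\tilde Y^n;Y_i|\Omega_i)\overset{(a)}\le\eta\sum_iI(\tilde Y^n;S_i|\Omega_i)\overset{(b)}=\eta\sum_iI(\tilde Y^n;S_i|M,S^{i-1})=\eta\Gamma. \tag{14}$$

Here (a) is (4), and (b) holds because $Y^{i-1}$ is independent of $(S_i,\tilde Y^n)$ given $(M,S^{i-1})$. It follows that

$$I(\tilde Y^n;Y^n|M)\le\sum_iI(S^{i-1},\tilde Y^n;Y_i|M,Y^{i-1})\le n\delta+\eta\Gamma. \tag{15}$$

The pairs $(\Omega_i,\tilde Y_i)$ and $(\Omega_i,Y_i)$ have the same law. By (10),

$$\begin{aligned}
I(\tilde Y^n;S^n|M,Y^n)&=H(\tilde Y^n|M,Y^n)-\sum_iH(\tilde Y_i|G_i)\\
&\le\sum_i\big[H(\tilde Y_i|M,Y^{i-1})-H(\tilde Y_i|G_i)\big]=n\delta.
\end{aligned} \tag{16}$$

The left sides of (15) and (16) add up to $I(\tilde Y^n;S^n,Y^n|M)=\Gamma$. Hence

$$\Gamma\le\frac{2n\delta}{1-\eta}. \tag{17}$$

We next bound the entropy of the resampled output. Given $S^n=s^n$, the quantizers are fixed, and $\tilde Y^n$ is obtained by sending $F^n$ through the independent channels $f\mapsto W_{(\phi_i,f)}$. Each has capacity at most $C_{\rm s}$, so $I(M;\tilde Y^n|S^n)\le nC_{\rm s}$. Also, $I(S^n;\tilde Y^n)\le\Gamma$, because $M$ and $S^n$ are independent. Thus

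$$H(\tilde Y^n)-\sum_iH(Y_i|G_i)=I(M,S^n;\tilde Y^n)\le nC_{\rm s}+\Gamma. \tag{18}$$

Finally, we compare the two output entropies using the telescoping sum behind the Csiszár–Körner identity [9]. With $Z_i=(Y^{i-1},\tilde Y_{i+1}^n)$,

$$H(Y^n)-H(\tilde Y^n)=\sum_i\big[H(Y_i|Z_i)-H(\tilde Y_i|Z_i)\big]. \tag{19}$$

Given $(\Omega_i,\tilde Y_{i+1}^n)$, the law of $\tilde Y_i$ is $W_{G_i}$, which is the law of $Y_i$ given $\Omega_i$ alone. Since $Z_i$ is a function of $(\Omega_i,\tilde Y_{i+1}^n)$, convexity of divergence yields

$$D\big(P_{Y_i|Z_i}\,\big\|\,P_{\tilde Y_i|Z_i}\,\big|\,P_{Z_i}\big)\le I(Y_i;\tilde Y_{i+1}^n|\Omega_i).$$

By (14) and (17), the average of these divergences over $i$ is at most $2\delta/(1-\eta)$. By Pinsker's and Jensen's inequalities, the total variation distance between the two conditional laws, averaged over $i$ and $Z_i$, is at most $\sqrt{\delta/(1-\eta)}$.

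Two PMFs on $\mathcal Y$ at total variation distance $\tau$ have entropies within $\omega(\tau)$ of each other, by Fano's inequality applied to a maximal coupling. Since $\omega$ is concave and nondecreasing, (19) gives

$$H(Y^n)-H(\tilde Y^n)\le n\,\omega\Big(\sqrt{\tfrac\delta{1-\eta}}\Big). \tag{20}$$

Combining (11), (17), (18), and (20) proves the lemma. ∎

### C. The Maximizers of the Cribbing Formula

Let $P^{\rm m}$ satisfy $a(P^{\rm m})=C_{\rm m}$. Let $P^{\rm u}$ use a fixed quantizer and a uniformly chosen constant map $f$, so that $b(P^{\rm u})=\log|\mathcal X|\ge C_{\rm m}$.

**Lemma 2.** *Suppose that $C_{\rm c}<C_{\rm m}$ and that $P$ attains the maximum in (3). Then:*

1. *$a(P)=b(P)=C_{\rm c}$;*
2. *$\Pr[X=x\,|\,\Phi=\phi,S=s]>0$ for all $x$, all $s$, and all $\phi$ of positive probability.*

*Proof.* If $b(P)>C_{\rm c}$, then by concavity a small admixture of $P^{\rm m}$ makes both $a$ and $b$ exceed $C_{\rm c}$. If $a(P)>C_{\rm c}$, a small admixture of $P^{\rm u}$ does the same. Either contradicts (3), which proves the first claim.

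Suppose that the probability in the second claim vanishes for some $(x,\phi,s)$. Let $g$ be the strategy with quantizer $\phi$ and $f\equiv x$, and let $P_\epsilon$ mix $P$ with the point mass at $g$, giving the latter weight $\epsilon$. Given $(\phi,s)$, the previously unused input $x$ now has probability

$$\epsilon'=\frac{\epsilon}{(1-\epsilon)\Pr[\Phi=\phi]+\epsilon}.$$

Expand $H(X|\Phi,S)$ over the values of $(\Phi,S)$. Using the grouping rule for the term $(\phi,s)$ and concavity for the others, we obtain

$$b(P_\epsilon)\ge(1-\epsilon)C_{\rm c}+P_S(s)\,\epsilon\log\frac1{\epsilon'}.$$

Concavity also gives $a(P_\epsilon)\ge(1-\epsilon)C_{\rm c}$.

Choose $\xi$ with $\xi(C_{\rm m}-C_{\rm c})>C_{\rm c}$, and let $P'=(1-\xi\epsilon)P_\epsilon+\xi\epsilon P^{\rm m}$. Then

$$a(P')\ge C_{\rm c}+\epsilon\big[\xi(C_{\rm m}-C_{\rm c})-C_{\rm c}\big]>C_{\rm c}.$$

Moreover, $b(P')\ge(1-\xi\epsilon)\,b(P_\epsilon)>C_{\rm c}$ for small $\epsilon$, since $\log(1/\epsilon')\to\infty$. This again contradicts (3). ∎

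### D. Completing the Proofs

By Fano's inequality and compactness, there is a sequence of message-oblivious codes along which $(\rho,\delta,\bar P)$ converges to a limit $(\rho_0,\delta_0,P_0)$ with $\rho_0\ge C_{\rm o}$. By (12) and (13),

$$a(P_0)\ge C_{\rm o}+\delta_0,\qquad b(P_0)\ge c(P_0)\ge C_{\rm o}. \tag{21}$$

Suppose that

$$C_{\rm o}=C_{\rm c}<C_{\rm m}. \tag{22}$$

Then (21) shows that $P_0$ attains the maximum in (3). The first part of Lemma 2 forces $\delta_0=0$ and $b(P_0)=c(P_0)$. The latter says that $H(X|\Phi,S,Y)=0$ under $P_0$. By the second part of the lemma, every input has positive probability given $(\Phi,S)$. So no two inputs can produce the same output in the same state.

We have shown that (22) implies both that $\delta_0=0$ and that the input is recoverable. In view of (1), this proves Theorem 2.

Now let the channel be connected. Lemma 1 gives

$$C_{\rm o}\le C_{\rm s}+\beta(\delta_0), \tag{23}$$

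and (21) gives $\delta_0\le C_{\rm m}-C_{\rm o}$. This proves (5). In particular, $C_{\rm o}=C_{\rm m}$ implies $C_{\rm s}=C_{\rm m}$, so Statement 3 of Theorem 1 implies Statement 2. The implications $1\Rightarrow2\Rightarrow3$ follow from (1).

It remains to rule out (22). If it holds, then the input is recoverable and $\delta_0=0$, so (23) yields $C_{\rm s}=C_{\rm c}$. Let $P$ have a constant quantizer and satisfy $a(P)=C_{\rm s}$. Under $P$,

$$b(P)=H(X|S)\ge I(G;Y|S)=a(P)+I(G;S|Y).$$

Thus $P$ attains the maximum in (3), and Lemma 2 gives $I(G;S|Y)=0$.

Let $g$ and $g'$ be in the support of $P$. We claim that

$$W(y|x_g(s),s)>0\ \text{ and }\ W_{g'}(y)>0\quad\Longrightarrow\quad x_{g'}(s)=x_g(s). \tag{24}$$

Indeed, both $s$ and $g'$ then have positive probability given $Y=y$. By conditional independence so does the pair $(g',s)$, whence $W(y|x_{g'}(s),s)>0$. Recoverability of the input gives (24).

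Suppose that $x_g(s)=x_{g'}(s)$, and let $s'$ be joined to $s$ in the graph of $g$ by an output $y$. Then $W_{g'}(y)>0$, and (24) gives $x_g(s')=x_{g'}(s')$. Because the graph is connected, two strategies in the support that agree at one state agree at all states. By (24) again, strategies in the support with $x_g\ne x_{g'}$ have output laws with disjoint supports.

Fix a state $s$. By the second part of Lemma 2, for each $x\in\mathcal X$ the support of $P$ contains a strategy with $x_g(s)=x$. These $|\mathcal X|$ strategies share a quantizer and can be distinguished without error. Hence $C_{\rm s}\ge\log|\mathcal X|\ge C_{\rm m}$, contradicting (22). This proves Theorem 1. ∎

## V. Proof of Theorem 3

The equal mixture of $P^{\rm m}$ and $P^{\rm u}$ has both $a$ and $b$ at least $C_{\rm m}/2$. This proves the first inequality in (6).

For the second, the minimax theorem applied to (3) provides $\lambda\in[0,1]$ such that

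$$\lambda a(P)+(1-\lambda)b(P)\le C_{\rm c}\quad\text{for every }P. \tag{25}$$

If $\lambda\ge k/(2k-1)$, substituting $P^{\rm m}$ finishes the proof. Assume therefore that $\lambda<k/(2k-1)$.

Let $\bar W_x=\sum_sP_S(s)W(\cdot|x,s)$ be the unassisted channel. Apply (25) with a fixed quantizer and constant maps $f\equiv x$, where $x$ has an arbitrary law $p$. Then $a=I(p,\bar W)\le H(p)=b$, so the inequality persists when $\lambda$ is increased to $k/(2k-1)$. With $\mu=1-1/k$, this yields

$$\Lambda:=\max_p\big[I(p,\bar W)+\mu H(p)\big]\le\Big(2-\frac1k\Big)C_{\rm c}. \tag{26}$$

Let $p$ attain this maximum, and let $Q$ be its output law. Entropy has infinite slope at the boundary of the simplex, so $p$ is strictly positive. The optimality conditions therefore read

$$D(\bar W_x\|Q)+\mu\log\frac1{p(x)}=\Lambda\quad\text{for every }x. \tag{27}$$

Fix a strategy $g=(\phi,f)$. For each $t$ with $\pi_t=\Pr[\phi(S)=t]>0$, let $V_t$ be the output law given $\phi(S)=t$, and let $d_t=D(V_t\|Q)$. Since $\pi_tV_t\le\bar W_{f(t)}\le Q/p(f(t))$ pointwise,

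$$\log\frac1{p(f(t))}\ge d_t-\log\frac1{\pi_t}\ge d_t-\log\frac e{\pi_t}. \tag{28}$$

Also, $\bar W_{f(t)}$ is a mixture of $V_t$, with weight $\pi_t$, and one other PMF. The divergence of a mixture from $Q$ is at least the average divergence of its components minus the entropy of the weights. Hence

$$D(\bar W_{f(t)}\|Q)\ge\pi_td_t-H_{\rm b}(\pi_t)\ge\pi_t\Big(d_t-\log\frac e{\pi_t}\Big). \tag{29}$$

Substituting (28) and (29) in (27) gives

$$d_t\le\frac\Lambda{\pi_t+\mu}+\log\frac e{\pi_t}.$$

The function $\pi\mapsto\pi/(\pi+\mu)$ is concave and equals $1/k$ at $\pi=1/k$. Therefore $\sum_t\pi_t/(\pi_t+\mu)\le1$, and

$$D(W_g\|Q)\le\sum_t\pi_td_t\le\Lambda+\log(ek).$$

Since $g$ was arbitrary, $C_{\rm m}\le\Lambda+\log(ek)$. Together with (26), this proves (6).

Finally, the channels of Section III-C have $C_{\rm m}\to\infty$, and (6) and (9) show that their ratio $C_{\rm m}/C_{\rm c}$ tends to $2-1/k$. ∎
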